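# Clustering Stretched Mixtures with Unknown Radial Law: Sample Threshold and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn Fisher's linear classifier from $n$ unlabeled samples of a balanced two-component elliptical mixture in $\mathbb R^d$. Wang, Yan and Díaz gave an efficient algorithm with error $\sqrt{(d/n)\log(n/d)}$ for $n\gtrsim d$. They assume sub-Gaussian noise, excess kurtosis above a positive constant, and a well-conditioned scatter matrix. For all $d$ above a constant, we remove the three assumptions and the logarithm. Our affine equivariant spectral algorithm attains the minimax rate $\sqrt{d/n}$ once $n\gtrsim d/(\tau^2+1/d)$, where $\tau^2$ is the variance of a bounded transform of the noise radius. The noise need not have a mean, and $\tau$ need not be known. Low-degree and statistical query lower bounds match this sample size up to logarithmic factors over the whole range of $\tau$. For Student noise with $k$ degrees of freedom the threshold is $d\min\{k,d\}$. The method also recovers Fisher's subspace for any fixed number of classes.

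## 1 Introduction

Groups in real data are often long and thin, and the directions of largest variance may say nothing about membership. A clustering method then has to learn the geometry of the noise together with the groups. We ask how many samples an efficient algorithm needs for this.

We observe $n$ independent copies of
$$X=\mu_0+\mu Y+R\,\Sigma^{1/2}U. \tag{1}$$
Here $Y$ is a hidden uniform sign, $U$ is uniform on the sphere of radius $\sqrt d$, and $R\ge0$ is a random radius. The parameters $\mu_0,\mu,\Sigma$ and the law of $R$ are unknown. The target is Fisher's rule $x\mapsto\operatorname{sgn}(\mu^\top\Sigma^{-1}(x-\mu_0))$. It is the Bayes classifier whenever the noise has a radially nonincreasing density.

Wang, Yan and Díaz [27, Theorem 1] estimate this rule efficiently from $n\gtrsim d$ samples. Their noise must be sub-Gaussian and have excess kurtosis at least a positive constant. These conditions exclude both the Gaussian and the Student laws, and the authors leave open whether the kurtosis condition can be dropped. For Gaussian noise, Davis, Díaz and Wang [5] later gave an efficient method using $\tilde O(d^2)$ samples and conjectured that the exponent is optimal. We determine what happens between these two cases and beyond them.

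For intuition, suppose that $\mu_0=0$ and that the radii are observed. Then
$$\mathbb E[XX^\top\mid R]=\mu\mu^\top+R^2\Sigma .$$
If $R$ varies, regressing $XX^\top$ on $R^2$ separates $\Sigma$ from $\mu\mu^\top$ without any labels. In high dimension the radii are nearly observed. For any matrix $A$ within a constant factor of $\Sigma^{-1}$, the statistic $X^\top AX/d$ equals a fixed multiple of $R^2$, up to fluctuations of order $d^{-1/2}$. This suggests that $d/\operatorname{Var}(R^2)$ samples suffice when $\operatorname{Var}(R^2)\gg1/d$. To allow heavy tails, we replace this variance by
$$\tau^2=\operatorname{Var}\Big(\frac1{1+R^2}\Big). \tag{2}$$

**Main contributions.**

- **(Optimal rate for general noise)** One polynomial-time algorithm estimates Fisher's rule with error $O(\sqrt{d/n})$ whenever $n\gtrsim d/(\tau^2+1/d)$. It needs no kurtosis condition, no moment of positive order, and no bound on $\mu_0$, $\mu$ or the condition number of $\Sigma$. The model of [27] has $\tau\asymp1$ for large $d$, so there we keep the linear sample size and remove the logarithm.
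- **(Matching lower bounds)** For every order of magnitude of $\tau^2+1/d$, low-degree tests and statistical query algorithms need this many samples, up to logarithmic factors. Within these models of computation, the kurtosis condition of [27] therefore cannot be dropped at $n\asymp d$.
- **(Many classes)** If $\tau^2\ge C/d$, then $O(d/\tau^2)$ samples suffice to find Fisher's subspace for any fixed number of classes, with unknown weights.

Section 2 gives the model and the algorithm, Section 3 the guarantees, and Section 4 their limits. Full proofs are in the appendices.

**Related work.** The closest results are [27] and [5]. The latter concerns Gaussian noise and obtains the optimal misclassification exponent as the separation grows. Evidence that quadratically many samples are needed in that case appears in [5, 17]. Lattice methods avoid this barrier when the noise along the hidden direction is exponentially small [7, 28]. Bui [2] finds minimax rates for Gaussian mixtures with unknown covariance, without computational constraints. Feng and Zhuang [9] treat unknown radial laws in high dimension under a sparse precision matrix.

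It is classical that comparing two scatter matrices can reveal Fisher's subspace. This underlies fourth-order blind identification [3], invariant coordinate selection [25] and the kurtosis matrix [20]. Reweighted covariances also drive the algorithms of [1, 11, 23], and [21] gives fixed-dimension asymptotics for projection pursuit. Our first pilot estimator belongs to this family. What we add is the size of its eigengap and of its fluctuations in terms of $\tau$, and a way to reach the rate $\sqrt{d/n}$ however small $\tau$ is.

For single-index models with a known spherical geometry, Joshi, Koubbi, Misiakiewicz and Srebro [14] show that sample complexity is decided by a competition between harmonic degrees, following [4]. Our terms $d/\tau^2$ and $d^2$ correspond to degrees two and four, and our second pilot is a tensor unfolding of the kind they use. In our problem the geometry and the radial law must be learned from the same number of samples.

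We also borrow pairwise differences and Student-type weights from robust scatter estimation [18, 22], the cubic update from FastICA [12], and one-sided bounds for quadratic forms from [15, 19]. The lower bounds use the established Hermite method [4, 6, 8, 16].

**Notation.** We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|V\|_p$ and $\|V\|_{\psi_2}$ for the $L^p$ and sub-Gaussian norms. The constants $c,C$ and those hidden in $\lesssim,\asymp,O(\cdot)$ depend only on the model constant $M$ unless stated otherwise. For matrices, $A\asymp I$ means $cI\preceq A\preceq CI$. The symbol $\tilde O$ hides logarithmic factors.

## 2 Problem setup

### 2.1 Elliptical mixture model

**Model 1.** The samples follow (1), with $Y,R,U$ independent and $\Sigma\succ0$. For a constant $M\ge2$:

- **(Balanced classes)** $\mathbb P(Y=1)=\mathbb P(Y=-1)=1/2$.
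- **(Tight radius)** $\mathbb P(R\ge1/M)\ge1/M$ and $\mathbb E\log(1+R)\le M$.
- **(Separation)** $\mu^\top\Sigma^{-1}\mu\ge1/M$.

The second condition fixes the scale shared by $R$ and $\Sigma$, up to a constant. The logarithmic moment is used only to make $\mathbb P(R>x)$ uniformly small for large $x$. Gaussian, Student and Cauchy noise are allowed, as is the uniform law on an ellipsoid.

We identify $\gamma=(\alpha,\beta)$ with the classifier $\operatorname{sgn}(\alpha+\beta^\top x)$. Fisher's rule is $\gamma^\star=(-\mu_0^\top\Sigma^{-1}\mu,\ \Sigma^{-1}\mu)$. Our loss is affine invariant:
$$\operatorname{err}(\gamma)=\min_{\pm}\Big\|\frac{\gamma}{\|\gamma\|_*}\pm\frac{\gamma^\star}{\|\gamma^\star\|_*}\Big\|_*,\qquad \|\gamma\|_*^2=(\alpha+\beta^\top\mu_0)^2+\beta^\top\Omega\beta,$$
where $\Omega=\Sigma+2\mu\mu^\top$. Under the regularity conditions of [27], $\|\cdot\|_*$ is equivalent to the Euclidean norm.

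### 2.2 Clustering via radial reweighting

Let $n_0=\lfloor n/11\rfloor$. From disjoint pairs of observations, form five batches of $n_0$ differences $D=X-X'$. A sixth batch holds $n_0$ unused observations. Write $\hat{\mathbb E}_j$ for the average over batch $j$. For $A\succ0$, define
$$w_A(x)=\frac1{1+x^\top Ax/d}.$$

The first batch gives a rough scatter matrix. The construction uses two tuning constants $L_1,L_2$ that depend only on $M$. Let $m=\lceil L_1d\rceil$, and cut the batch into $J=\lfloor n_0/(2m)\rfloor$ blocks of size $2m$. In block $j$, let $T_j$ be the average of $DD^\top$ over the first half. Let $S_j$ be the average of $w_{T_j^{-1}}(D)DD^\top$ over the second half, with $S_j=0$ if $T_j$ is singular.

Put $k=\min\{J,\lceil\log n\rceil\}$. Let $p_j$ be the fraction of indices $i$ in the window $\{j,\dots,j+k-1\}$, taken modulo $J$, for which $S_j\prec L_2S_i$. Set
$$\hat S=\frac1J\sum_{j=1}^J\big(p_j-\tfrac12\big)_+S_j. \tag{3}$$

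**Algorithm 1 (Radial reweighting).**

1. *Standardize.* For each difference $D$, put $w=w_{\hat S^{-1}}(D)$. Compute $\hat G=\hat{\mathbb E}_2[w^2DD^\top]$ and put $y=\sqrt w\,\hat G^{-1/2}D$.
2. *Radial pilot.* Let $b_1$ be a top unit eigenvector of $\hat\Psi=\hat{\mathbb E}_2[(w-\hat{\mathbb E}_2w)\,yy^\top]$.
3. *Angular pilot.* Let $\hat B$ minimize $\hat{\mathbb E}_3(y^\top By)^2$ over symmetric $B$ with $\operatorname{tr}B=0$ and $\|B\|_F=1$. Let $b_2$ be a unit eigenvector of $\hat B$ whose eigenvalue is largest in absolute value.
4. *Reduce the dimension.* Let $P$ be the orthogonal projection onto $\mathcal W=\operatorname{span}\{b_j,\ \hat{\mathbb E}_4[(b_j^\top y)^3y]:j=1,2\}$.
5. *Find the direction.* Let $\hat u$ minimize $\hat{\mathbb E}_5[|Py|^2(u^\top y)^2]$ over unit vectors $u\in\mathcal W$. Put $\hat\beta=\hat G^{-1/2}\hat u$.
6. *Find the intercept.* Solve $\hat{\mathbb E}_6\tanh(\hat\alpha+\hat\beta^\top X)=0$ and return $\hat\gamma=(\hat\alpha,\hat\beta)$.

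The output is arbitrary if $\hat S$ or $\hat G$ is singular. Steps 3 and 5 are eigenvalue problems. The algorithm never has to decide which pilot succeeded, because Step 4 keeps both.

### 2.3 Generalization

**Model 2.** Let $X=\mu_Y+R\Sigma^{1/2}U$, where $Y\in\{1,\dots,K\}$ and each class has probability at least $1/M$. The noise is as in Model 1. The matrix $\Sigma^{-1}\operatorname{Cov}(\mu_Y)$ has known rank $r\ge1$, and its nonzero eigenvalues are at least $1/M$.

Fisher's subspace is $\mathcal V=\Sigma^{-1}\operatorname{span}\{\mu_i-\mu_j\}$, and we put $\Omega=\Sigma+2\operatorname{Cov}(\mu_Y)$. Our estimate $\hat{\mathcal V}$ is the image under $\hat G^{-1/2}$ of the top $r$-dimensional eigenspace of $\hat\Psi$. Model 1 is a special case with $r=1$.

## 3 Theoretical analysis

### 3.1 Main results

**Theorem 1 (Main result).** *There are constants $L_1,L_2,d_0,C_0,C$, depending only on $M$, with the following property. Under Model 1, suppose that $d\ge d_0$ and*
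$$n\ge\frac{C_0\,d}{\tau^2+1/d}. \tag{4}$$
*Then for every $t\ge0$, with probability at least $1-e^{-t}-n^{-10}$,*
$$\operatorname{err}(\hat\gamma)\le C\sqrt{\frac{d+t}{n}}.$$
*The algorithm can be implemented with $\tilde O(nd^2)$ arithmetic operations, or $\tilde O(nd^{1.38}+d^3)$ using fast matrix multiplication.*

In particular, $C_0d^2$ samples suffice for every radial law in the model. The second operation count is never of larger order than the $\tilde O(n^2+d^3)$ spent by the gradient method of [27]. The next lemma evaluates (4) in familiar cases.

**Lemma 1.** *Let $Z=RU$.*

1. *If $Z$ is isotropic and $\|Z\|_{\psi_2}\le M$, then $\tau^2+1/d\asymp|\mathbb EZ_1^4-3|+1/d$.*
2. *Let $Z=sg$, where $g\sim N(0,I)$ is independent of the scale $s>0$. Put $\lambda=\operatorname{Var}(s^{-2})$. If $s\ge1/M$, then $\tau^2+1/d\asymp\lambda+1/d$. The same holds for Student noise, where $s^{-2}\sim\chi_k^2/k$ and $\lambda=2/k$.*

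Theorem 1 thus strengthens the main theorem of [27]. Under that paper's assumptions, the restriction $d\ge d_0$ is not needed.

**Corollary 1.** *Assume the model of [27]. That is, $Z$ is isotropic and sub-Gaussian, $\mathbb EZ_1^4-3$ exceeds a positive constant, $|\mu_0|\lesssim1$, $|\mu|\asymp1$ and $\Sigma\asymp I$. Let constants depend on these bounds. For every $d\ge1$ and $n\ge Cd$, an efficient estimator satisfies, for each $t\ge 0$,*
$$\min_\pm\big|\hat\gamma\pm\gamma^\star/|\gamma^\star|\big|\le C\sqrt{(d+t)/n}$$
*with probability at least $1-e^{-t}-n^{-10}$.*

The choice $t=d\log(n/d)$ recovers the bound of [27], and $t=d$ removes its logarithm. The excess risk improves in the same way.

**Corollary 2 (Misclassification rate).** *In Theorem 1, assume also that $\mu^\top\Sigma^{-1}\mu\le M$ and that $RU_1$ has a $C^1$ density $p$ with $|p|,|p'|\le M$. Let $\mathcal R(\gamma)$ be the misclassification probability up to a global sign. On the event of Theorem 1,*
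$$\mathcal R(\hat\gamma)\le\mathcal R(\gamma^\star)+C(d+t)/n.$$

For the lower bounds, take noise $sg$ as in Lemma 1, with $\mathbb Es^{-2}=1$ and $\mathbb E\exp(s^{-2}/2)\le M$. Again put $\lambda=\operatorname{Var}(s^{-2})$. We reveal $s$ to the algorithm, which can only help it. Fix $\nu\in(0,1)$. For a unit vector $v$, let $P_v$ be the law of $(s,X)$ when $\mu_0=0$, $\mu=\nu v$ and $\Sigma=I-\nu^2vv^\top$. Fisher's direction is then $v$. Let $P_0$ be the law of $(s,sg)$.

A $\mathrm{VSTAT}(n)$ oracle [8] answers a query $\phi(s,x)\in[0,1]$ of mean $p$ with any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

**Theorem 2 (Lower bounds).** *Let $v$ be uniform on the unit sphere and let $\ell\ge1$. Constants may depend on $M$ and $\nu$.*

1. *(Low-degree tests) Let $0<\zeta\le1/6$, $\ell\le\zeta d$ and $n\le c\zeta^2d/(\lambda+\ell/d)$. Let $f\in L^2(P_0^n)$ be a polynomial of degree at most $\ell$ in $X_1,\dots,X_n$, with coefficients depending arbitrarily on the scales. Then*
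$$\big(\mathbb E_v\mathbb E_{P_v^n}f-\mathbb E_{P_0^n}f\big)^2\le6\zeta\operatorname{Var}_{P_0^n}f.$$
2. *(Statistical queries) Let $n\le cd/[\ell(\lambda+\ell/d)]$. There is a $\mathrm{VSTAT}(n)$ oracle for $P_v$ such that any unit vector $\hat\beta$ computed from $q$ adaptive queries satisfies*
$$\mathbb P\big((\hat\beta^\top v)^2>C\ell/d\big)\le(2q+1)e^{-\ell}.$$
3. *(All estimators) Let $n\ge d\ge d_0$, and consider instead $\Sigma=I$, $\mu_0=0$, $|\mu|=1$. Even if the labels are observed, every estimator has $\operatorname{err}\ge c\sqrt{d/n}$ with probability at least $1/2$ for some $\mu$.*

Take $\ell$ polylogarithmic in $d$. By Lemma 1, parts 1 and 2 match (4) up to logarithmic factors for each such scale law with $s\ge1/M$. Part 1 matches it up to a constant when $\lambda\ge\ell/d$. The two-point laws $s^{-2}=1\pm\sqrt\lambda$, $0\le\lambda\le1/4$, already cover all orders of $\tau^2+1/d$.

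Student noise with $k\ge2$ degrees of freedom has $\mathbb E\exp(s^{-2}/2)=(1-1/k)^{-k/2}\le2$. Its threshold is therefore $d\min\{k,d\}$, in the same sense.

**Theorem 3 (Many classes).** *Under Model 2, suppose that $d\ge d_0$, that (4) holds, and that $\tau^2\ge C_1/d$ for a constant $C_1$ depending on $M$. For every $t\ge0$, with probability at least $1-e^{-t}-n^{-10}$,*
$$\big\|\sin\Theta(\Omega^{1/2}\hat{\mathcal V},\Omega^{1/2}\mathcal V)\big\|\le C\Big(\sqrt{\frac d{n\tau^2}}+\sqrt{\frac t{n\tau^4}}\Big).$$

When $\tau\asymp1$, the sample size is linear in $d$ and the rate is $\sqrt{d/n}$, for every fixed $K$. With Gaussian noise, by contrast, the known statistical query lower bound grows like $d^{\Omega(K)}$ [6].

### 3.2 Sketch of proof

By affine equivariance we may assume $\Omega=I$. Under Model 1 we may also assume $\mu_0=0$, so that $\gamma^\star$ is proportional to $(0,v)$ with $v=\mu/|\mu|$.

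Let $\mathcal O$ be the group of orthogonal maps that fix $\mathcal V$ pointwise. The law of $D$ is invariant under $\mathcal O$. Put $A=\hat S^{-1}$, and let $\bar A=\int_{\mathcal O}OAO^\top dO$ be its Haar average.

Fix $1\le t\le11\log n$ and put $\varepsilon=\sqrt{(d+t)/n}$. In the proofs of Theorems 1 and 3 we assume $d\ge d_0$ and (4), and "with high probability" means with probability at least $1-Ce^{-t}$.

**Proposition 1.** *Under Model 2, with high probability, $A\asymp I$ and $\|A-\bar A\|_F\lesssim d\sqrt{t/n}$.*

The first conclusion makes the weights track the radii. The second says that the weights nearly respect the symmetry of the model, so they bias the direction by only $O(\sqrt{t/n})$. We never need $\hat S$ to be consistent for $\Sigma$.

**Proposition 2.** *Under Model 1, with high probability, $|b_1^\top v|\ge1/2$ if $\tau^2\ge C_1/d$, and $|b_2^\top v|\ge1/2$ otherwise.*

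In the first case, $\hat\Psi$ has an eigengap of order $\tau^2$ and fluctuations of order only $\tau\varepsilon$. In the second case, (4) gives $n\gtrsim d^2$, which is enough to work in the space of traceless matrices.

**Proposition 3.** *Under Model 1, with high probability, $\operatorname{dist}(v,\mathcal W)\lesssim\varepsilon$ and $\operatorname{err}(\hat\gamma)\lesssim\varepsilon$.*

By symmetry, the mean of $(b^\top y)^3y$ lies within $O(\varepsilon)$ of the plane spanned by $b$ and $v$. We show that its coefficient on $v$ is bounded away from zero. The reason is that every spherical law has excess kurtosis at least $-6/(d+2)$. A single cubic step therefore turns a rough pilot into an accurate subspace of dimension at most four.

To obtain the probability stated in Theorems 1 and 3, replace their $t$ by $\min\{t+C',11\log n\}$ for a large constant $C'$.

## 4 Discussion

The spread of the radius accounts for the difference between the linear sample size of [27] and the quadratic one of [5]. It governs how many samples are needed to find a rough direction. After that, the error is $O(\sqrt{d/n})$ for every radial law in the model.

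The results have several limits. The computational lower bounds hold in restricted models, and for the scale mixtures of Theorem 2. Radial laws with substantial mass near zero may be easier than (4) indicates. We have not tracked the dependence on $M$, and the rate is shown to be optimal only for separation of constant order. Below dimension $d_0$ we cover only the model of [27]. Finally, Theorem 3 recovers a subspace and leaves the remaining low-dimensional clustering problem untreated.

## A Preliminaries

An invertible affine change of the data leaves the weights unchanged and rotates all vectors $y$ by one orthogonal matrix. Hence it leaves the fitted classifier unchanged. Our proofs hold for any choice among tied eigenvectors, so the normalization $\Omega=I$ loses nothing.

The difference of two independent spherical vectors is spherical. Under Model 2 we can therefore write
$$D=\xi+\rho\,\Sigma^{1/2}U,\qquad \xi=\mu_Y-\mu_{Y'},\qquad N:=\mathbb E\xi\xi^\top=I-\Sigma,$$
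with $\xi,\rho,U$ independent. The range of $N$ is $\mathcal V$, its rank is $r\le M$, and its nonzero eigenvalues lie in $[1/M,1)$. Each value of $\xi$ has probability at least $M^{-2}$, so $|\xi|\le M$. Elements of $\mathcal O$ fix $\xi$ and commute with $\Sigma$, so they preserve the law of $D$.

Put $\vartheta=\tau^2+1/d$. Condition (4) gives $n\vartheta\ge\max\{C_0d,n/d\}\ge\sqrt{C_0n}$. Since $t\le11\log n$,
$$\varepsilon^2\lesssim C_0^{-1/2}\vartheta. \tag{5}$$
We choose $d_0$ and $C_0$ after all other constants. We write $o(1)$ for a quantity that this choice makes smaller than any prescribed constant.

**Lemma 2.** *We have $\mathbb P(\rho\ge1/M)\ge1/(2M)$ and $\mathbb E\log(1+\rho)\le2M$. For $a\asymp1$, put $\omega=1/(1+a\rho^2)$ and $\sigma^2=\operatorname{Var}\omega$. Then*
$$\mathbb E\omega^2\asymp1,\qquad m_0:=\mathbb E\omega(1-\omega)\asymp1,\qquad\sigma^2+1/d\asymp\vartheta.$$

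*Proof.* We have $\rho^2=R^2+R'^2-2RR'h$. Here $h$ is the cosine between two independent uniform directions, so it is symmetric, independent of the radii, and $\mathbb Eh^2=1/d$. Thus $\rho\le R+R'$ always, and $\rho\ge R$ when $h\le0$. This gives the first two claims. Consequently, for a constant $K_0$,
$$\mathbb P(1/M\le\rho\le K_0)\ge1/(4M), \tag{6}$$
which gives the claims about $\mathbb E\omega^2$ and $m_0$.

Let $f(x,z)=(1+ax+az)^{-1}$. Then $|\omega-f(R^2,R'^2)|\le|h|$. For $x,x',z\ge0$,
$$|f(x,z)-f(x',z)|\lesssim\big|(1+x)^{-1}-(1+x')^{-1}\big|,$$
and the reverse inequality holds when $z$ is bounded by a constant. The Efron–Stein inequality gives $\operatorname{Var}f(R^2,R'^2)\lesssim\tau^2$. Conditioning on $R'$, which is bounded by a constant with probability at least $1/2$, gives the reverse bound. Hence $\sigma+d^{-1/2}\asymp\tau+d^{-1/2}$. ∎

## B Proof of Proposition 1

**Step 1: one block.** We show that $S_j\asymp I$ with probability at least $1-e^{-cd}$.

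The vector $D1_{\{\rho\le K_0\}}$ has bounded sub-Gaussian norm. By (6), its second moment matrix is at least $2c_*I$ for a constant $c_*>0$. By Lemma 6(1), we can fix $L_1$ so that its empirical second moment on each half of the block is at least $c_*I$, with probability at least $1-4e^{-d}$. On this event $T_j\succeq c_*I$. The points with $\rho\le K_0$ then have weights at least $c$, so $S_j\succeq cI$.

Choose a constant $K_1$ with $m\,\mathbb P(\rho>K_1)\le d/200$. By Chernoff's bound, with probability at least $1-e^{-d}$, at most $d/2$ points of the first half have $\rho>K_1$. Then $T_j$ is the sum of two positive semidefinite matrices, one of rank at most $d/2$ and one of trace $O(d)$. At least $d/4$ of its eigenvalues are therefore $O(1)$, and
$$\operatorname{tr}(T_j^{-1}\Sigma)\ge\operatorname{tr}T_j^{-1}-r/c_*\gtrsim d.$$

Condition on the first half. The function $U\mapsto|T_j^{-1/2}\Sigma^{1/2}U|$ is $O(1)$-Lipschitz and has second moment $\gtrsim d$. By concentration on the sphere, it exceeds $c\sqrt d$ at all points of the second half, with probability at least $1-2me^{-cd}$. At these points $\rho^2\lesssim1+D^\top T_j^{-1}D/d$, so
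$$w_{T_j^{-1}}(D)DD^\top\preceq2\xi\xi^\top+C\Sigma^{1/2}UU^\top\Sigma^{1/2}.$$
Lemma 6(1), applied to $U$, gives $S_j\preceq CI$ outside a further event of probability $2e^{-d}$.

**Step 2: aggregation.** Call a block good if $c'I\preceq S_j\preceq C'I$, with the constants from Step 1. Fix $L_2=2C'/c'$. The probability that some window contains more than $k/4$ bad blocks is at most $J2^ke^{-cdk/4}$. This is at most $n^{-11}$, because $dk\gtrsim\min\{n,d\log n\}$.

Outside this event, at least $3J/4$ blocks are good, and each good block has $p_j\ge3/4$. Also, $p_j>1/2$ forces $S_j\prec L_2S_i$ for some good block $i$. Hence $\hat S\asymp I$, and $\hat S$ equals
$$\tilde S=\frac1J\sum_j\big(p_j-\tfrac12\big)_+S_j\,1_{\{\|S_j\|\le L_2C'\}}.$$

**Step 3: symmetry.** Replacing one block changes its own term of $\tilde S$ by $O(\sqrt d/J)$ in Frobenius norm. It changes at most $k$ other terms, each by $O(\sqrt d/(kJ))$. The Efron–Stein inequality, summed over entries, gives $\mathbb E\|\tilde S-\mathbb E\tilde S\|_F^2\lesssim d/J$. McDiarmid's inequality then gives, with high probability,
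$$\|\tilde S-\mathbb E\tilde S\|_F\lesssim\sqrt{dt/J}\asymp d\sqrt{t/n}.$$

Applying $O\in\mathcal O$ to every difference preserves the law of the data and conjugates $\tilde S$ by $O$. So $\mathbb E\tilde S$ commutes with $\mathcal O$. Haar averaging is the Frobenius projection onto the matrices that commute with $\mathcal O$, and it preserves spectral bounds. The Haar average $\bar S$ of $\hat S$ therefore satisfies $\bar S\asymp I$ and
$$\|A-\bar A\|_F\le\|\hat S^{-1}-\bar S^{-1}\|_F\lesssim\|\hat S-\bar S\|_F\le\|\hat S-\mathbb E\tilde S\|_F.\qquad∎$$

## C Population analysis

From now on we condition on a first batch satisfying Proposition 1. Put
$$w=w_A(D),\quad z=\sqrt w\,D,\quad a=\frac{\operatorname{tr}(A\Sigma)}d\asymp1,\quad\omega=\frac1{1+a\rho^2},\quad\delta=\frac\omega w-1.$$
A bar denotes the same quantity with $\bar A$ in place of $A$. Note that $\bar A\asymp I$ and $\operatorname{tr}(\bar A\Sigma)=\operatorname{tr}(A\Sigma)$, so $a$ and $\omega$ do not change.

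**Lemma 3.** *The following hold conditionally on $\rho$, uniformly in its value, for every fixed $p$, unit vector $u$ and symmetric matrix $H$. They also hold for the barred quantities.*

1. *$|z|\lesssim\sqrt d$ and $\|u^\top z\|_{\psi_2}\lesssim1$.*
2. *$\|z^\top Hz\|_p\lesssim_p\|H\|_F+|\operatorname{tr}H|$.*
3. *$\|\delta\|_p\lesssim_pd^{-1/2}$.*
4. *$|\operatorname{Cov}(w,(u^\top z)^2)|\lesssim1/d$.*

*Proof.* Since $w\asymp(1+|D|^2/d)^{-1}$, we have $|z|\lesssim\sqrt d$. Let $\Pi$ project onto $\mathcal V$, so that $|D|\ge\rho|(I-\Pi)U|$. If $|\Pi U|^2\le d/2$, then $w\rho^2\lesssim1$. Otherwise $|z|\lesssim|\Pi U|$. In both cases,
$$|u^\top z|\lesssim1+|u^\top\Sigma^{1/2}U|+|\Pi U|,$$
$$|z^\top Hz|\lesssim|U^\top\Sigma^{1/2}H\Sigma^{1/2}U|+|\xi^\top H\Sigma^{1/2}U|+\|H\|(1+|\Pi U|^2).$$
Parts 1 and 2 follow from Lemma 5 and the bound $|\operatorname{tr}(H\Sigma)|\le|\operatorname{tr}H|+\sqrt r\|H\|_F$.

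Put $B=\Sigma^{1/2}A\Sigma^{1/2}$. Then $\delta=\omega(D^\top AD/d-a\rho^2)=\delta_0+\delta_1$, where
$$\delta_0=\frac{\omega\rho^2}d(U^\top BU-\operatorname{tr}B),\qquad\delta_1=\frac\omega d\big(2\rho\,\xi^\top A\Sigma^{1/2}U+\xi^\top A\xi\big).$$
The factors $\omega$, $\omega\rho$ and $\omega\rho^2$ are bounded. Lemma 5 gives $\|\delta_0\|_p\lesssim d^{-1/2}$ and $\|\delta_1\|_p\lesssim1/d$, which proves part 3.

For part 4, use the identities
$$w=\omega-\omega\delta+w\delta^2,\qquad(u^\top z)^2=\omega(u^\top D)^2-\delta(u^\top z)^2.$$
By the preceding bounds, the covariance equals $-\omega^2\operatorname{Cov}(\delta_0,(u^\top D)^2)+O(1/d)$. In the expansion of $(u^\top D)^2$, the term $(u^\top\xi)^2$ is independent of $U$ and the cross term is odd in $U$. What remains is
$$-\frac{\omega^3\rho^4}d\operatorname{Cov}\big(U^\top BU,(u^\top\Sigma^{1/2}U)^2\big),$$
which is $O(1/d)$ by Lemma 5. ∎

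Next we compare $w$ with $\bar w$. We have $\bar w/w-1=\bar z^\top(A-\bar A)\bar z/d$ and $\operatorname{tr}(A-\bar A)=0$. By Lemma 3(2) and Proposition 1, $\|\bar w/w-1\|_2\lesssim\sqrt{t/n}$. Since $w\asymp\bar w$ pointwise, Cauchy–Schwarz gives, for any function $f$ and $j=1,2$,
$$\big|\mathbb E(w^j-\bar w^j)f(D)\big|\lesssim\sqrt{t/n}\;\|w^jf(D)\|_2. \tag{7}$$

**Second moments.** Let $G=\mathbb E[wzz^\top]$ and $F=\mathbb E[(w-\mathbb Ew)zz^\top]$. Because $a\omega\rho^2=1-\omega$,
$$\mathbb E[\omega DD^\top\mid\rho]=\omega N+(1-\omega)\Sigma/a. \tag{8}$$
This is affine in $\omega$. With $\omega$ in place of $w$, the matrices $G$ and $F$ would therefore be
$$G_0=(\mathbb E\omega^2)N+m_0\Sigma/a\asymp I,\qquad F_0=\sigma^2(N-\Sigma/a).$$
We claim that
$$\|G-G_0\|\lesssim d^{-1/2},\qquad\|F-F_0\|\lesssim\sigma d^{-1/2}+d^{-1}, \tag{9}$$
and likewise for $\bar G$ and $\bar F$.

The first bound follows from $\omega=(1+\delta)w$ and Lemma 3. For the second, apply the law of total covariance given $\rho$ to $u^\top Fu$. The conditional covariance is $O(1/d)$ by Lemma 3(4). The conditional means of $w$ and $zz^\top$ differ from $\omega$ and (8) by $O(d^{-1/2})$, uniformly in $\rho$. The covariance of the conditional means is therefore $u^\top F_0u+O(\sigma d^{-1/2}+d^{-1})$.

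By (7) and Lemma 6(1), with high probability,
$$\|F-\bar F\|+\|G-\bar G\|\lesssim\sqrt{t/n},\qquad\|\hat G-\bar G\|\lesssim\varepsilon. \tag{10}$$
In particular $\hat G\asymp\bar G\asymp I$. On such matrices, the inverse and the inverse square root are Lipschitz in operator norm.

**Fourth moments.** Put $\bar y=\bar G^{-1/2}\bar z$.

**Lemma 4.** *Under Model 1,*
$$Q(u):=\mathbb E(u^\top\bar y)^4=c_0|u|^4+c_1|u|^2(v^\top u)^2+c_2(v^\top u)^4.$$
*Moreover, there are $\theta\in[c,1]$ and $\kappa\in[-6/d,C\sigma^2]$ such that*
$$(\mathbb E\omega^2)\,(c_0,c_1,c_2)=\big(3+\kappa,\ -2\kappa\theta^2,\ (\kappa-1)\theta^4\big)+O(d^{-1/2}).$$

*Proof.* The law of $\bar y$ is $\mathcal O$-invariant. So $Q$ is a homogeneous quartic that is a polynomial in $|u|^2$ and $v^\top u$. This gives its form exactly.

By Lemma 3 and (9), replacing $\bar y$ by $y_0=G_0^{-1/2}\sqrt\omega D$ changes $Q$ by $O(d^{-1/2})$ on the unit sphere. Evaluating at $(v^\top u)^2\in\{0,1/2,1\}$ shows that the coefficients change by the same order.

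Let $\mathbb E'$ denote expectation under the tilted density $\omega^2/\mathbb E\omega^2$. The tilt changes only the law of $\rho$. With $x=(\mathbb E'DD^\top)^{-1/2}D$, we have $\mathbb E(u^\top y_0)^4=\mathbb E'(u^\top x)^4/\mathbb E\omega^2$ and
$$x=\theta\eta v+(I-\theta^2vv^\top)^{1/2}\frac{\rho U}{\sqrt{\mathbb E'\rho^2}},\qquad\eta=\frac{Y-Y'}{\sqrt2},\qquad\theta^2=\frac{(\mathbb E\omega^2)\,v^\top Nv}{v^\top G_0v}\in[c,1].$$
The variable $\eta$ has variance $1$ and fourth cumulant $-1$. Under the tilt, a coordinate of $\rho U$ has excess kurtosis
$$\kappa=\frac{3d}{d+2}\cdot\frac{\mathbb E\omega^2\,\mathbb E(1-\omega)^2}{m_0^2}-3=\frac{3d}{d+2}\Big(1+\frac{\sigma^2}{m_0^2}\Big)-3.$$
Cumulants of independent variables add, so
$$\mathbb E'(u^\top x)^4=3|u|^4+\kappa\big(|u|^2-\theta^2(v^\top u)^2\big)^2-\theta^4(v^\top u)^4.$$
Expanding gives the coefficients. ∎

## D Proofs of Proposition 2 and Theorem 3

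### D.1 The radial pilot

Work under Model 2 with $\tau^2\ge C_1/d$. For $C_1$ large, Lemma 2 gives $\sigma^2\asymp\vartheta\asymp\tau^2$. The implicit constants in this subsection do not depend on $C_1$.

**Eigengap.** We have $F_0=(\sigma^2/m_0)[(\mathbb E\omega)N-G_0]$, so
$$\Psi_0:=G_0^{-1/2}F_0G_0^{-1/2}=\frac{\sigma^2}{m_0}\big[(\mathbb E\omega)G_0^{-1/2}NG_0^{-1/2}-I\big].$$
The matrix $G_0$ commutes with $N$. Hence the top $r$-dimensional eigenspace of $\Psi_0$ is $\mathcal V$, with a gap $\gtrsim\tau^2$.

**Fluctuations.** For a unit vector $u$, let $V=(w-\mathbb Ew)(u^\top z)^2$. We have $|w-\mathbb Ew|\le1$ and
$$(w-\mathbb Ew)^2\lesssim(\omega-\mathbb E\omega)^2+\delta^2+1/d.$$
Condition on $\rho$ for the first term and use Cauchy–Schwarz for the second. Lemma 3 then gives, for all integers $j\ge2$,
$$\mathbb E|V|^j\le\mathbb E\big[(w-\mathbb Ew)^2(u^\top z)^{2j}\big]\le\tau^2C^jj!.$$
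Bernstein's inequality and a $1/4$-net of the sphere of size at most $9^d$ give, with high probability,
$$\big\|\hat{\mathbb E}_2[(w-\mathbb Ew)zz^\top]-F\big\|\lesssim\tau\varepsilon+\varepsilon^2\lesssim\tau\varepsilon.$$
The last step uses (5). Bernstein's inequality also gives $|\hat{\mathbb E}_2w-\mathbb Ew|\lesssim\tau\varepsilon$, and Lemma 6(1) gives $\|\hat{\mathbb E}_2zz^\top\|\lesssim1$. So $\hat F=\hat{\mathbb E}_2[(w-\hat{\mathbb E}_2w)zz^\top]$ satisfies $\|\hat F-F\|\lesssim\tau\varepsilon$.

**Conclusion.** Note that $\hat\Psi=\hat G^{-1/2}\hat F\hat G^{-1/2}$, and put $\bar\Psi=\bar G^{-1/2}\bar F\bar G^{-1/2}$. Since $\|F_0\|\lesssim\tau^2$, the bounds (5), (9) and (10) yield
$$\|\hat\Psi-\Psi_0\|+\|\bar\Psi-\Psi_0\|\lesssim\tau^2\big(C_1^{-1/2}+o(1)\big),\qquad\|\hat\Psi-\bar\Psi\|\lesssim\tau\varepsilon+\sqrt{t/n}.$$
Fix $C_1$ so that the first bound is a small fraction of the gap. Under Model 1, the Davis–Kahan theorem gives $|b_1^\top v|\ge1/2$.

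For Theorem 3, note that $\bar\Psi$ commutes with $2\Pi-I\in\mathcal O$. It is thus block diagonal with respect to $\mathcal V\oplus\mathcal V^\perp$. Being close to $\Psi_0$, it has top eigenspace exactly $\mathcal V$, with a gap $\gtrsim\tau^2$. By Davis–Kahan, the top eigenspace of $\hat\Psi$ is within $O(\varepsilon/\tau+\tau^{-2}\sqrt{t/n})$ of $\mathcal V$.

Finally, $\bar G^{-1/2}\asymp I$ preserves $\mathcal V$ and is within $O(\varepsilon)$ of $\hat G^{-1/2}$. So the same bound holds for $\hat{\mathcal V}$. The shift of $t$ by a constant is absorbed because $\tau^{-2}\le d$. This proves Theorem 3. ∎

### D.2 The angular pilot

Now work under Model 1 with $\tau^2<C_1/d$. By (5), $\sqrt d\,\varepsilon=o(1)$, and hence $d/\sqrt n=o(1)$. By Lemmas 2 and 4, $\kappa=o(1)$. Condition also on a second batch satisfying (10). Below, $B$ ranges over symmetric traceless matrices with $\|B\|_F=1$.

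**Population objective.** Put $\hat H=\hat G^{-1/2}B\hat G^{-1/2}$ and $\bar H=\bar G^{-1/2}B\bar G^{-1/2}$, so that $y^\top By=z^\top\hat Hz$. The matrix $\bar G^{-1}$ is a bounded combination of $I$ and $vv^\top$, so $|\operatorname{tr}\bar H|\lesssim1$. Also
$$\|\hat H-\bar H\|_F+|\operatorname{tr}(\hat H-\bar H)|\lesssim\sqrt d\,\varepsilon=o(1).$$
Lemma 3(2) gives $\|y^\top By\|_4\lesssim1$. It also lets us replace $\hat H$ by $\bar H$, and (7) lets us replace $z$ by $\bar z$. Thus $\mathbb E(y^\top By)^2=\mathbb E(\bar y^\top B\bar y)^2+o(1)$.

Polarizing $Q$ and using $\operatorname{tr}B=0$ gives
$$\mathbb E(\bar y^\top B\bar y)^2=\tfrac23c_0+\tfrac23c_1|Bv|^2+c_2(v^\top Bv)^2.$$
By Lemma 4, uniformly in $B$,
$$\mathbb E(y^\top By)^2=\frac{2-\theta^4(v^\top Bv)^2}{\mathbb E\omega^2}+o(1). \tag{11}$$

**Empirical objective.** Since we minimize, we need a uniform bound only from below. For a constant $L$, let $\varphi(x)=\min\{x^2,L^2\}$. By symmetrization and contraction,
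$$\mathbb E\sup_B(\mathbb E-\hat{\mathbb E}_3)\varphi(y^\top By)\lesssim L\sqrt{\mathbb E|y|^4/n}\lesssim Ld/\sqrt n.$$
McDiarmid's inequality adds $O(L^2\sqrt{t/n})$. The truncation changes the mean by at most $\|y^\top By\|_4^4/L^2$. So with high probability, for all $B$,
$$\hat{\mathbb E}_3(y^\top By)^2\ge\mathbb E(y^\top By)^2-C/L^2-o(1). \tag{12}$$

Let $B_0=(vv^\top-I/d)/\sqrt{1-1/d}$. Then $|y^\top B_0y|\lesssim1+(v^\top y)^2$. By Lemma 6(2), the empirical objective at $B_0$ is within $o(1)$ of its mean with high probability.

Suppose that $\hat B$ minimizes the objective up to an additive error $L^{-2}$. Comparing it with $B_0$ in (11) and (12) gives $(v^\top\hat Bv)^2\ge1-C/L^2-o(1)$. For a large constant $L$, this implies $\min_\pm\|\hat B\pm vv^\top\|_F\le0.1$. Then $|b_2^\top\hat Bb_2|\ge0.9$, and so $(b_2^\top v)^2\ge0.8$. ∎

## E Proofs of Proposition 3 and Theorem 1

Condition on the first three batches, and assume (10) and the conclusion of Proposition 2. By (7), (10) and Lemma 3(1), for all unit vectors $u_1,\dots,u_4$,
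$$\Big|\mathbb E\prod_{i=1}^4u_i^\top y-\mathbb E\prod_{i=1}^4u_i^\top\bar y\Big|\lesssim\varepsilon. \tag{13}$$

**Step 1: the subspace.** Let $b$ be a pilot for which $h=b^\top v$ satisfies $|h|\ge1/2$. The vector $y$ is sub-Gaussian and $|y|\lesssim\sqrt d$, so Lemma 6(2) applies to $(b^\top y)^3y$. Together with (13), it shows that with high probability $\hat{\mathbb E}_4[(b^\top y)^3y]$ is within $O(\varepsilon)$ of
$$\tfrac14\nabla Q(b)=(c_0+c_1h^2/2)\,b+h\,(c_1/2+c_2h^2)\,v.$$
By Lemma 4 and $\kappa\ge-6/d$,
$$(\mathbb E\omega^2)(c_1/2+c_2h^2)=-\theta^2\big[\kappa(1-\theta^2h^2)+\theta^2h^2\big]+O(d^{-1/2})\le-c.$$
Solving for $v$ gives $\operatorname{dist}(v,\mathcal W)\lesssim\varepsilon$.

**Step 2: the direction.** Condition on the fourth batch. Put $k=\dim\mathcal W\le4$ and $v_P=Pv$, so that $|v_P-v|\lesssim\varepsilon$. Let $\Delta_{\mathcal W}$ be the Laplacian on $\mathcal W$. For $u\in\mathcal W$,
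$$\mathbb E\big[|P\bar y|^2(u^\top\bar y)^2\big]=\tfrac1{12}\Delta_{\mathcal W}Q(u)=c_3|u|^2+c_4(v_P^\top u)^2,$$
where $c_3$ does not depend on $u$ and $c_4=(k+4)c_1/6+c_2|v_P|^2$. By Lemma 4,
$$(\mathbb E\omega^2)c_4=-\theta^2\Big[\kappa\Big(\frac{k+4}3-\theta^2|v_P|^2\Big)+\theta^2|v_P|^2\Big]+O(d^{-1/2})\le-c. \tag{14}$$
Thus $v_P/|v_P|$ is the bottom eigenvector of this quadratic form, with a constant gap.

In an orthonormal basis of $\mathcal W$, the form has at most $16$ entries. By (13) and Lemma 6(2), the empirical form in Step 5 of the algorithm matches each of them to within $O(\varepsilon)$, with high probability. Davis–Kahan gives $\min_\pm|\hat u\pm v|\lesssim\varepsilon$. Since $v$ is an eigenvector of $\bar G$, we obtain $|\hat\beta-\hat cv|\lesssim\varepsilon$ for a scalar with $|\hat c|\asymp1$.

**Step 3: the intercept.** Given $\hat\beta$, the variable $\hat\beta^\top X$ is symmetric. It is bounded by a constant with probability at least $1/2$. So $\alpha\mapsto\mathbb E\tanh(\alpha+\hat\beta^\top X)$ vanishes at $0$ and has derivative at least $c$ on $[-1,1]$. Its empirical version is increasing. Hoeffding's inequality at $\alpha=\pm C\sqrt{t/n}$ gives $|\hat\alpha|\le C\sqrt{t/n}$ with high probability.

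In our coordinates $\|\cdot\|_*$ is the Euclidean norm. Hence $\operatorname{err}(\hat\gamma)\lesssim\varepsilon$, which proves Proposition 3 and the error bound of Theorem 1.

**Step 4: running time.** We count a $d\times d$ eigendecomposition as $\tilde O(d^3)$ operations and the scalar root search as $\tilde O(n)$.

Step 3 of the algorithm matters only in the case of Appendix D.2, where $n\ge d^2$ and a small constant error is allowed. There the population form is bounded, by (11), and $\|yy^\top\|_F^2\lesssim d^2$. The matrix Chernoff inequality [24] bounds the empirical form by $\Lambda=C\log n$ with probability at least $1-n^{-11}$.

Run the power method on $\Lambda I$ minus this form, from a Gaussian start. The initial squared overlap with a top eigenvector is at least $n^{-C}$ with probability at least $1-n^{-11}$. After $j$ steps, for any $0<x<\Lambda$, the Rayleigh quotient is suboptimal by at most $x+\Lambda n^C(1-x/\Lambda)^{2j}$. So $O(\log^2n)$ steps suffice.

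Each step consists of two matrix products of size $n\times d\times d$. Formula (3) needs $\tilde O(n/d)$ products, inversions and positive definiteness tests of $d\times d$ matrices. Inversions and definiteness tests reduce to products by recursive Schur complements. The total cost is that of $\tilde O(n/d)$ products of $d\times d$ matrices, plus $O(1)$ eigendecompositions. This gives both stated bounds. ∎

## F Proof of Theorem 2

Let $h_j$ be the orthonormal Hermite polynomials for $N(0,1)$. They satisfy $\mathbb Eh_j(\nu x+\sqrt{1-\nu^2}\,g_1)=\nu^jh_j(x)$, and $|h_j(x)|\le e^{x^2/4}$ by [13].

Under $P_v$, given $s$, the variable $v^\top X/s$ has the law of $\nu Y/s+\sqrt{1-\nu^2}\,g_1$. The orthogonal part of $X/s$ is an independent standard Gaussian. Therefore
$$L_v:=\frac{dP_v}{dP_0}=\sum_{j\ge0}\nu^{2j}h_{2j}(1/s)\,h_{2j}(v^\top x/s).$$
It follows that $\mathbb E_{P_0}L_vL_{v'}=1+\mathcal K((v^\top v')^2)$, where, for $0\le x\le1$,
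$$\mathcal K(x)=\sum_{j\ge1}\nu^{4j}\,\mathbb Eh_{2j}(1/s)^2\,x^j\le\frac\lambda2x+\frac M{1-\nu^4}x^2. \tag{15}$$
Here we used $h_2(1/s)=(s^{-2}-1)/\sqrt2$.

**Part 1.** Write $(1+\mathcal K(x))^n=\sum_ja_jx^j$, with $a_j\ge0$. Project $\mathbb E_vL_v^{\otimes n}-1$ onto the allowed functions $f$. By Hermite orthogonality given the scales, the squared norm of the projection is
$$\sum_{1\le j\le\ell/2}a_j\,\mathbb E(v^\top v')^{2j},$$
where $v'$ is an independent copy of $v$. We have $\mathbb E(v^\top v')^{2j}\le(2j-1)!!/d^j\le(j/d)^j$.

Take $x_j=j/(\zeta d)\le1$. By (15) and the bound on $n$, we have $n\mathcal K(x_j)\le j$ if $c$ is small. Hence $a_j\le e^jx_j^{-j}$, and the sum is at most $\sum_{j\ge1}(e\zeta)^j\le6\zeta$. Cauchy–Schwarz completes the proof.

**Part 2.** Fix a query $\phi$, with mean $p_v$ under $P_v$ and $p_0$ under $P_0$. If $p_0$ is not a valid answer under $P_v$, then
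$$\operatorname{Var}_{P_0}\phi\le p_0(1-p_0)\le p_v(1-p_v)+|p_v-p_0|<2n(p_v-p_0)^2.$$
Let $\mathcal B$ be the set of such $v$ for which $p_v-p_0$ has a given sign. Suppose that its measure is at least $e^{-\ell}$. Average $p_v-p_0=\mathbb E_{P_0}[(L_v-1)(\phi-p_0)]$ over $\mathcal B$ and apply Cauchy–Schwarz. This gives
$$\frac1{2n}<\mathbb E\big[\mathcal K((v^\top v')^2)\mid v,v'\in\mathcal B\big].$$
For fixed $v$ and $j=1,2$, Hölder's inequality gives
$$\mathbb E\big[(v^\top v')^{2j}\mid v'\in\mathcal B\big]\le e\,\|v^\top v'\|_{2j\ell}^{2j}\lesssim(\ell/d)^j.$$
By (15), $1/n\lesssim\lambda\ell/d+\ell^2/d^2$. This contradicts the bound on $n$ if $c$ is small.

Let the oracle answer $p_0$ whenever that is valid. Fix the algorithm's randomness, and consider the $q$ queries it makes when all answers are the $P_0$ means. With probability at least $1-2qe^{-\ell}$ over $v$, all these answers are valid. The output is then a fixed unit vector. Its squared inner product with $v$ exceeds $C\ell/d$ with probability at most $e^{-\ell}$.

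**Part 3.** Take $\mu=(\sqrt{1-h^2},hu)$ with $h=c'\sqrt{d/n}$. Let $u$ range over a $1/2$-separated set of $e^{cd}$ unit vectors in $\mathbb R^{d-1}$. With labels and scales observed, the Kullback–Leibler divergence between two such samples is $n\,\mathbb Es^{-2}|\mu-\mu'|^2/2\le2c'^2d$. Here $I\preceq\Omega\preceq3I$, so the loss is equivalent to Euclidean distance between directions. For small $c'$, Fano's inequality gives the claim. ∎

## G Proofs of Lemma 1 and the corollaries

**Lemma 1, part 1.** The map $x\mapsto1/(1+x)$ is $1$-Lipschitz on $[0,\infty)$, so $\tau^2\le\operatorname{Var}R^2$. Sub-Gaussianity gives $\mathbb ER^8\le\mathbb EZ_1^8\lesssim1$. By a net argument it also gives $\mathbb P(R>C)\le e^{-d}$. Split $\operatorname{Var}R^2=\frac12\mathbb E(R^2-R'^2)^2$ according to whether $\max\{R,R'\}\le C$. This yields $\operatorname{Var}R^2\lesssim\tau^2+e^{-d/2}$. The claim follows from
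$$\mathbb EZ_1^4-3=\frac{3d\operatorname{Var}R^2-6}{d+2}.$$

**Lemma 1, part 2.** Put $V=s^{-2}$. Since $R^2=s^2|g|^2/d$,
$$\Big|\frac1{1+R^2}-\frac V{1+V}\Big|\le\Big|\frac{|g|^2}d-1\Big|.$$
The right side has second moment $2/d$. It remains to show that $\operatorname{Var}(V/(1+V))\asymp\lambda$. The upper bound holds because $x/(1+x)$ is $1$-Lipschitz. If $V\le M^2$, the map is bi-Lipschitz, which gives the lower bound. For Student noise, $k\operatorname{Var}(V/(1+V))$ is positive for each $k$. Its lower limit is at least $1/8$, by the delta method and Fatou's lemma. ∎

**Corollary 1.** We have $\mathbb ER^2=1$ and $\mathbb ER^4\lesssim1$. The Paley–Zygmund and Jensen inequalities show that Model 1 holds for a suitable $M$. By Lemma 1, $\vartheta\gtrsim1$. For $d\ge d_0$, apply Theorem 1 and rescale $\hat\gamma$ to unit Euclidean length.

For $d<d_0$, run Steps 1, 5 and 6 of the algorithm with $w\equiv1$ and $\mathcal W=\mathbb R^d$. Now $D$ is sub-Gaussian, so the bound on $\hat G$ in (10) and the bound (13) hold with $\bar w\equiv1$. The cumulant calculation in Lemma 4 holds without tilting and without an error term, with $\kappa=(\mathbb EZ_1^4-3)/2>0$. Hence (14), with $k=d$ and $v_P=v$, gives $c_4\le-\theta^4$. Steps 2 and 3 of Appendix E then apply, with at most $d_0^2$ entries in place of $16$. ∎

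**Corollary 2.** We use the Taylor argument of [27]. Since $\Sigma\preceq\Omega\preceq(1+2M)\Sigma$, we may take $\Sigma=I$ and $\mu_0=0$. Rescale $\hat\gamma$ so that $|\hat\beta|=1$, and choose its sign so that
$$\hat\alpha^2+|\hat\beta-v|^2\lesssim(d+t)/n,\qquad v=\mu/|\mu|.$$
Let $\Phi$ be the distribution function of $RU_1$. Then
$$\mathcal R(\hat\gamma)\le\tfrac12\Phi(-\hat\beta^\top\mu-\hat\alpha)+\tfrac12\Phi(-\hat\beta^\top\mu+\hat\alpha)\le\Phi(-\hat\beta^\top\mu)+M\hat\alpha^2/2.$$
Now use $\hat\beta^\top\mu=|\mu|(1-|\hat\beta-v|^2/2)$, $|\Phi'|\le M$ and $\mathcal R(\gamma^\star)=\Phi(-|\mu|)$. ∎

## H Technical lemmas

**Lemma 5.** *Let $U$ be uniform on the sphere of radius $\sqrt d$. Then $\|U\|_{\psi_2}\lesssim1$. For symmetric $B$ and $x\in\mathbb R^d$,*
$$\|U^\top BU-\operatorname{tr}B\|_p\lesssim_p\|B\|_F,\qquad\operatorname{Cov}\big(U^\top BU,(x^\top U)^2\big)=\frac{2d\,x^\top Bx-2|x|^2\operatorname{tr}B}{d+2}.$$

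*Proof.* The first claim is standard [26]. Write $g\sim N(0,I)$ as $|g|U/\sqrt d$, with independent factors, and let $B'$ be the traceless part of $B$. Then
$$\|U^\top B'U\|_p\le\||g|^2/d\|_p\,\|U^\top B'U\|_p=\|g^\top B'g\|_p\lesssim_p\|B\|_F.$$
The covariance formula follows from $\mathbb EU^{\otimes4}=\frac d{d+2}\mathbb Eg^{\otimes4}$. ∎

**Lemma 6.** *Let $\hat{\mathbb E}$ be the average over $n$ independent copies of $V\in\mathbb R^k$.*

1. *If $\|V\|_{\psi_2}\lesssim1$ and $t\ge0$, then with probability at least $1-2e^{-t}$,*
$$\|(\hat{\mathbb E}-\mathbb E)VV^\top\|\lesssim\sqrt{(k+t)/n}+(k+t)/n.$$
2. *Suppose that $\|\mathbb EVV^\top\|\lesssim1$ and $\||V|\|_p\lesssim\sqrt k\,p^2$ for all $p\ge2$. If $1\le t\lesssim\log n$, then with probability at least $1-e^{-t}$,*
$$|(\hat{\mathbb E}-\mathbb E)V|\lesssim\sqrt{(k+t)/n}.$$

*Proof.* Part 1 is [26, Remark 5.40]. For part 2, center the vectors and put $W=|\sum_iV_i|$. The moment form of Talagrand's inequality [10, Proposition 3.1] states that
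$$\|W\|_t\lesssim\mathbb EW+\sqrt{tn\|\mathbb EVV^\top\|}+t\,\big\|\max_i|V_i|\big\|_t.$$
We have $\mathbb EW\lesssim\sqrt{nk}$. Choose $p\asymp\log n$ with $p\ge\max\{t,2\}$. The last term is at most $tn^{1/p}\||V|\|_p\lesssim\sqrt k\log^3n\lesssim\sqrt{nk}$. Markov's inequality completes the proof. ∎
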